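# The Expressive Power of the Set-Theoretic Fragment 4LQS<sup>R</sup>

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which properties of individuals, sets and binary relations can be expressed, with auxiliary variables, in the four-level fragment $\mathsf{4LQS^R}$. We take the fragment with the syntax that Cantone, Nicolosi-Asmundo and Santamaria use for Conjunctive Query Answering (CQA). Although it quantifies over sets and families of sets, it translates into existential second-order logic. Conversely, it expresses all of that logic over finite structures and, separately, over infinite ones. In particular it captures NP, and its satisfiability and CQA problems are $\Pi^0_1$-complete.

Undecidability depends on pair terms being admitted in linked formulae, which the original decidability proof excludes. We show that the original version has exactly the power of $\Sigma^1_1(\exists^*\forall^*)$. We then prove a dichotomy for the intermediate fragments specified by conjunctive patterns. Each of them either captures NP and is undecidable, or has the power of the original version, with CQA in 2NEXPTIME and NP-complete in data complexity.

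## 1 Introduction

Stratified syllogistics are fragments of set theory with separate sorts for individuals, sets, families of sets, and so on. A three-sorted syllogistic with restricted quantifiers was studied in [4], and a variant with finite enumerations in [6]. In [5], Cantone and Nicolosi-Asmundo introduced the four-sorted fragment $\mathsf{4LQS^R}$. They proved that a satisfiable formula has a model with exponentially many individuals, and they isolated NP-complete subfragments. The fragment was later used to represent description logics and rules [3], to answer conjunctive queries [7], and to answer higher-order queries [8].

These papers exhibit many constructs that the fragment can express, among them the powerset operator, Boolean operations on relations, and role chains. We know of no characterization of all that it can express. The small model theorem leaves much room here. Over $n$ individuals, the value of one variable of the highest sort is a table of $2^{2^n}$ bits. Guessing a small model therefore takes triply exponential time, and doubly exponential time when the formula is fixed and only the data grow.

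In this paper we ask exactly which properties $\mathsf{4LQS^R}$ expresses. The answer depends on a difference between two definitions. In the extended version of [5], pair terms may not occur in the so-called linked formulae. In [3, 7, 8], atoms with pair terms are classified at level 0, and so they may occur there. We write $\mathsf{4LQS^R}$ for the language of [7], and call a formula *narrow* if it obeys the earlier condition.

We first prove that every $\mathsf{4LQS^R}$-formula translates into existential second-order logic, ESO (Theorem 1). The reason is that an interpretation which is correct on named objects and on objects of bounded size can be extended to all sets and families, over the same domain. We then prove the converse over finite structures and over infinite structures (Theorem 2). By Fagin's theorem [10], the fragment captures NP.

It also follows that satisfiability and CQA are undecidable. Thus Lemma 1 of [7], which asserts that CQA for $\mathsf{4LQS^R}$ is solvable, fails for the language as defined there. This does not contradict the decidability theorem for narrow formulae. Nor does it affect the use of that lemma for description logics in [7], which involves narrow formulae only.

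Finally, we identify the responsible construct, a kind of literal that we call a *bridge*. Formulae without bridges, including all narrow ones, express exactly the ESO properties with a first-order part in the Bernays–Schönfinkel–Ramsey class. For them CQA is in 2NEXPTIME, and NP-complete in data complexity (Theorem 3). Adding any single linked pattern with a bridge to the narrow formulae yields all of NP and undecidability (Theorem 4).

## 2 Preliminaries

### 2.1 The set-theoretic fragment 4LQS<sup>R</sup>

We follow [7]. There are variables $x,y,\dots$ of sort 0 and variables $X^i,Y^i,Z^i,\dots$ of sort $i=1,2,3$. The atoms are:

- level 0: $x=y$, $\;x\in X^1$, $\;\langle x,y\rangle=X^2$, $\;\langle x,y\rangle\in X^3$;
- level 1: $X^1=Y^1$, $\;X^1\in X^2$;
- level 2: $X^2=Y^2$, $\;X^2\in X^3$.

For $i=0,1,2$, a *purely universal formula of level $i+1$* consists of a block of universal quantifiers of sort $i$ and a matrix $\varphi_i$. The matrix is a propositional combination of atoms and purely universal formulae of levels at most $i$. Formulae are propositional combinations of atoms and purely universal formulae. The connectives are $\neg,\wedge,\vee$, while $\to$, $\leftrightarrow$ and $\exists$ are abbreviations. An occurrence is *negative* if it lies under an odd number of negations, and *positive* otherwise.

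A formula belongs to $\mathsf{4LQS^R}$ if it meets two restrictions.

1. If $(\forall \bar z)\varphi_0$ occurs negatively in the matrix of $(\forall\bar Z^1)\varphi_1$, then $\neg\varphi_0\to\bigwedge_{i,j}z_i\in Z^1_j$ is valid. Such an occurrence is a *linked formula*.
2. In the matrix of $(\forall\bar Z^2)\varphi_2$, purely universal formulae of level 2 occur only positively. Outside these, purely universal formulae of level 1 occur negatively only in the form $(\forall\bar z)\neg\bigwedge_{i,j}\langle z_i,z_j\rangle=Y^2_{ij}$.

It is *narrow* if no linked formula contains a pair term. The extended version of [5] also admits equalities between pair terms, and atoms of higher level under quantifiers that bind none of their variables. The former are abbreviations, and the latter can be moved out by a case distinction. That language therefore has the same expressive power as the narrow formulae.

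An interpretation $M$ has a nonempty domain $D$. It assigns to variables of sorts $0,1,2,3$ respectively elements of $D$, subsets of $D$ (*sets*), sets of sets (*families*), and sets of families. A *pair* is a family $\langle u,v\rangle=\{\{u\},\{u,v\}\}$. For $R$ of sort 3 we also write $R(x,y)$ for $\langle x,y\rangle\in R$. We use the axiom of choice freely.

A *conjunctive query* $Q$ is a conjunction of atoms $x=y$, $x\in X^1$, $R(x,y)$ and their negations. An *answer* to $Q$ with respect to $\phi$ is a substitution $\sigma$, of free variables of $\phi$ for the sort 0 variables of $Q$, such that $\phi\wedge Q\sigma$ is satisfiable. We treat CQA as the problem of recognizing answers. It is equivalent to satisfiability, since $\phi$ is satisfiable iff $\{y/x\}$ is an answer to $y=y$ with respect to $\phi\wedge x=x$. For *data complexity*, answers are taken with respect to $\phi\wedge\mathcal A$, where $\phi$ is fixed and $\mathcal A$ is an input conjunction of literals of the same three kinds.

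### 2.2 Definable classes

A *signature* $\tau$ is a finite set of variables of sorts 0, 1 and 3, read as constants, unary predicates and binary predicates. An interpretation induces a $\tau$-structure on $D$, in which $R$ denotes $\{(u,v):\langle u,v\rangle\in MR\}$. A formula *defines* the class of $\tau$-structures induced by its models. Its free variables outside $\tau$ are *auxiliary*.

An ESO sentence has the form $\exists\bar P\,\Theta$, where $\bar P$ are relation symbols of any arities and $\Theta$ is first-order with equality. It belongs to $\Sigma^1_1(\exists^*\forall^*)$ if $\Theta$ is prenex with prefix $\exists^*\forall^*$. This class, studied in [11], is strict NP with additional constants. We use two known results.

- An isomorphism-closed class of finite structures is ESO-definable iff it is in NP [10].
- Suppose that every model of a first-order sentence $\Theta$ has a subset of at most $\kappa$ elements such that all substructures containing it satisfy $\Theta$. Then $\Theta$ is equivalent to an $\exists^\kappa\forall^*$ sentence [12, Theorem 2].

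### 2.3 A normal form

Take a $\mathsf{4LQS^R}$-formula, rename its bound variables apart, and push negations to the atoms. Delete the existential quantifiers that lie under no universal one, so that their variables become auxiliary. Then move the universal quantifiers to the front. The defined class is unchanged, and the result has the form
$$\psi=(\forall\bar Z^2)(\forall\bar Z^1)(\forall\bar z)\,\beta .$$
We call the variables of this prefix *universal*. By Restrictions 1 and 2, $\beta$ is built with $\wedge$ and $\vee$ from literals and from *witness formulae* $(\exists\bar w)\chi$, where $\bar w$ has sort 0 and the following holds.

> **(W)** $\chi$ is a propositional combination of level 0 atoms and contains no universal variable of sort 0. It implies $w\in Z^1$ for every $w$ in $\bar w$ and every universal $Z^1$ occurring in $\chi$.

The witness formulae permitted by Restriction 2 contain no variable of sort 1, so the last condition is vacuous for them.

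## 3 From 4LQS<sup>R</sup> to existential second-order logic

**Theorem 1.** *From a $\mathsf{4LQS^R}$-formula and a signature $\tau$ one can compute an ESO sentence that defines the same class of $\tau$-structures, finite and infinite.*

The plan is as follows. The free variables of sort 2 colour the sets, and those of sort 3 colour the families. We show that it suffices to colour the named objects and those of bounded size, which can be done with relations of bounded arity. Every other object then receives a colour that is shared by sufficiently accurate small copies of it. Such a colour exists by a finitary form of a familiar fact: when a directed set is split into finitely many classes, one class is cofinal. The restriction step, Lemma 1, is modelled on the relativization in [5]. The main work is the extension step, Lemma 2.

Let $\psi$ be in normal form, with $q$ free variables of sort 2. By adding tautologies, assume that its free variables include those of $\tau$, at least one of sort 0, and $q^2+3q$ otherwise unused *spare* variables of sort 1. Let $r$ be the total number of variables, and put
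$$C=2^r,\qquad s=r^2,\qquad \ell=Cs+3,\qquad t=r\ell^2+r+s^2,\qquad k=Ct+3 .$$

In an interpretation $M$, a set or family is *named* if it is the value of a free variable of $\psi$. A set is *admissible* if it is named or has at most $k$ elements. We write $\mathcal S$ for the collection of admissible sets. A family is *admissible* if it is named or consists of at most $\ell$ admissible sets.

We call $M$ a *bounded model* of $\psi$ if every named family is included in $\mathcal S$, and $\beta$ holds whenever the universal variables are assigned elements, admissible sets and admissible families.

**Lemma 1.** *Every $\tau$-structure induced by a model of $\psi$ is induced by a bounded model.*

*Proof.* Let $M$ be a model. Reassign the spare variables so that any two distinct named families differ on a named set, and every named family $\mathcal U$ contains at least $\min(3,|\mathcal U|)$ named sets.

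Let $M^-$ agree with $M$ on sorts 0 and 1, and put $M^-X^2=MX^2\cap\mathcal S$. For $\mathcal U\subseteq\mathcal S$, put $\widehat{\mathcal U}=MX^2$ if $\mathcal U=M^-X^2$ for a free $X^2$, and $\widehat{\mathcal U}=\mathcal U$ otherwise. This is well defined by the choice of the spare variables. Moreover $\widehat{\mathcal U}\cap\mathcal S=\mathcal U$, so the map $\mathcal U\mapsto\widehat{\mathcal U}$ is injective.

If $\mathcal U$ is a pair, it has at most two members, and the choice of the spare variables gives $\widehat{\mathcal U}=\mathcal U$. If $\widehat{\mathcal U}$ is a pair, it is included in $\mathcal S$, and again $\widehat{\mathcal U}=\mathcal U$.

Put $M^-X^3=\{\mathcal U\subseteq\mathcal S:\widehat{\mathcal U}\in MX^3\}$. Replacing each family $\mathcal U$ by $\widehat{\mathcal U}$ turns an admissible assignment over $M^-$ into an assignment over $M$. This preserves the truth value of every atom, whatever the values of the sort 0 variables. Hence $M^-$ is a bounded model and induces the same structure. ∎

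**Lemma 2.** *Every $\tau$-structure induced by a bounded model of $\psi$ is induced by a model.*

*Proof.* Let $M$ be a bounded model. The *colour* of an admissible set $V$ is the set of free variables $X^2$ with $V\in MX^2$. The colour of an admissible family is defined likewise, using the variables $X^3$. There are at most $C$ colours of each kind. We say that $E\subseteq D$ *separates* a family if distinct members have distinct intersections with $E$. A family of $n$ sets is separated by some $E$ with $|E|\le n^2$.

We construct a model $M'$ that agrees with $M$ on sorts 0 and 1.

*Step 1: colouring all sets.* An *$E$-copy* of a set $V$ is an admissible set $V'$ such that

- $V\cap E\subseteq V'\subseteq V$, and
- $V'=V$ if $V$ is named or $|V'|\le2$.

We claim that for every $V$ there is a colour $\gamma(V)$ such that $V$ has an $E$-copy of colour $\gamma(V)$ whenever $|E|\le t$.

If $V$ is admissible, it is a copy of itself, and we let $\gamma(V)$ be its own colour. Otherwise, suppose that each colour $c$ fails for some $E_c$ with $|E_c|\le t$. Let $V'$ consist of $V\cap\bigcup_cE_c$ and three elements of $V$. Then $3\le|V'|\le k$, so $V'$ is an $E_c$-copy for every $c$. Taking for $c$ the colour of $V'$ gives a contradiction.

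Put $M'X^2=\{V\subseteq D:X^2\in\gamma(V)\}$. Then
$$M'X^2\cap\mathcal S=MX^2. \tag{1}$$

*Step 2: colouring all families.* An *$E$-map* on a finite family $\mathcal V$ is a map $h$ sending each $V\in\mathcal V$ to an $E$-copy of $V$ of colour $\gamma(V)$. Such maps exist when $|E|\le t$. An *$h$-copy* of a family $\mathcal U$ is an admissible family $\mathcal U'$ such that

- $h(V)\in\mathcal U'$ iff $V\in\mathcal U$, for all $V\in\mathcal V$, and
- $\mathcal U'=\mathcal U$ if either of them is a pair.

We claim that for every $\mathcal U$ there is a colour $\delta(\mathcal U)$ with the following property.

> **(∗)** For every $\mathcal V$ with $|\mathcal V|\le s$ there is an $E$ with $|E|\le\ell^2$ such that, for every $E$-map $h$ on $\mathcal V$, the family $\mathcal U$ has an $h$-copy of colour $\delta(\mathcal U)$.

Suppose first that $\mathcal U=M'X^2$ for a free $X^2$. By (1), $MX^2$ is determined by $\mathcal U$. We check that it is an $h$-copy for every $h$. The first condition holds because $h(V)$ has colour $\gamma(V)$. If $M'X^2$ is a pair, it equals $MX^2$ by (1). If $MX^2$ is a pair and $V\in M'X^2$, then an $\emptyset$-copy of $V$ lies in $MX^2$. This copy has at most two elements, so it is $V$. Hence $M'X^2=MX^2$ in this case too. We let $\delta(\mathcal U)$ be the colour of $MX^2$.

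Next, a pair $\mathcal U$ is an $h$-copy of itself for every $h$, because $h(V)=V$ as soon as either set has at most two elements. We let $\delta(\mathcal U)$ be its own colour. The two cases agree when both apply.

For any other $\mathcal U$, suppose that (∗) fails for every colour $c$, and let $\mathcal V_c$ be a family for which it fails. Let $\mathcal V_0$, where $0$ is a new index, consist of $\min(3,|\mathcal U|)$ members of $\mathcal U$. The union $\mathcal W$ of all these families has at most $\ell$ members. Choose $E$ separating $\mathcal W$, with $|E|\le\ell^2$.

For each colour $c$ there is then an $E$-map $h_c$ on $\mathcal V_c$ for which $\mathcal U$ has no $h_c$-copy of colour $c$. Let $h_0$ be any $E$-map on $\mathcal V_0$, and put
$$\mathcal U'=\{h_i(V): V\in\mathcal U\cap\mathcal V_i,\ i\text{ a colour or }0\}.$$
This family consists of at most $\ell$ admissible sets. Distinct members of $\mathcal W$ never have the same $E$-copy. Hence $h_c(V)\in\mathcal U'$ iff $V\in\mathcal U$, for all $V\in\mathcal V_c$.

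If $\mathcal U'$ were a pair, each of its members $h_i(V)$ would equal $V$. Then $\mathcal V_0\subseteq\mathcal U'\subseteq\mathcal U$ and $|\mathcal V_0|\le2$, which forces $\mathcal U=\mathcal U'$. But $\mathcal U$ is not a pair. So $\mathcal U'$ is an $h_c$-copy of $\mathcal U$ for every $c$, including its own colour. This contradiction proves the claim.

Put $M'X^3=\{\mathcal U:X^3\in\delta(\mathcal U)\}$. Pairs have kept their colours, so $M'$ and $M$ induce the same $\tau$-structure.

*Step 3: $M'$ is a model.* Let $\alpha$ extend $M'$ by arbitrary values of the universal variables. Let $\mathcal V$ consist of the values of the sort 1 variables, together with one set from the symmetric difference of any two distinct values of sort 2 variables. Then $|\mathcal V|\le s$.

For each value $\mathcal U$ of a sort 2 variable, let $E_{\mathcal U}$ be given by (∗). Let $E$ be the union of these sets, of the values of the free and universal variables of sort 0, and of a set of at most $s^2$ elements separating $\mathcal V$. Then $|E|\le t$.

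Choose an $E$-map $h$ on $\mathcal V$. It is also an $E_{\mathcal U}$-map, so each $\mathcal U$ has an $h$-copy $g(\mathcal U)$ of colour $\delta(\mathcal U)$. We take $g(M'X^2)=MX^2$ for free $X^2$. Applying $h$ to sets and $g$ to families turns $\alpha$ into an admissible assignment $\alpha'$ over $M$. Thus $\beta$ holds under $\alpha'$.

Every atom outside the witness formulae has the same value under $\alpha$ and $\alpha'$:

- for $x=y$ this is immediate;
- for $x\in X^1$ and $X^1=Y^1$ it follows from the choice of $E$;
- for $X^1\in X^2$ and $\langle x,y\rangle=X^2$ it follows from the definition of an $h$-copy;
- for $X^2=Y^2$ it follows from that definition and the choice of $\mathcal V$;
- for $X^2\in X^3$ and $\langle x,y\rangle\in X^3$ it follows from the definition of $\delta$.

Now let $(\exists\bar w)\chi$ hold under $\alpha'$, and keep the same values for $\bar w$. By (W), each atom $w\in Z^1$ of $\chi$, with $w$ in $\bar w$ and $Z^1$ universal, is true under $\alpha'$. It is true under $\alpha$ as well, since $h(V)\subseteq V$. The other atoms of $\chi$ keep their values, because $h$ fixes the named sets and the arguments about pair terms apply to arbitrary elements. So the witness formula holds under $\alpha$.

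As $\beta$ is a positive combination of literals and witness formulae, it holds under $\alpha$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, it suffices to describe bounded models in first-order logic.

A *set term* is a free variable of sort 1 or a list $\{u_1,\dots,u_j\}$ of elements, with $0\le j\le k$. A *family term* is a free variable of sort 2 or a list of at most $\ell$ set terms. The elements occurring in a term are its *parameters*. Terms denote exactly the admissible objects, and they have finitely many shapes.

Take constants for the free variables of sort 0 and unary predicates for those of sort 1. For each free $X^2$ and each shape of set term, take a relation symbol, called a *table*, recording the parameters for which the term belongs to $X^2$. Take tables likewise for each $X^3$ and each shape of family term. A nullary table can be simulated by a unary one evaluated at a constant.

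All atoms between terms are now first-order expressible. Membership in a list is a disjunction of equalities, and membership in a variable is read from its predicate or table. Two set terms are equal if they have the same elements. Two family terms are equal if the same set terms belong to them. A pair term is a family term. Quantification over terms is a finite conjunction over shapes, with quantification over parameters.

Let $\Theta_\psi$ say that the tables respect equality of terms, that the binary predicates of $\tau$ agree with the tables on pairs, and that $\beta$ holds for all elements and terms. Its models are exactly the descriptions of bounded models. Quantifying existentially the symbols outside $\tau$ gives the required sentence. ∎

*Remark.* No polynomial bound can replace $k$. Let $c\in\tau$ have sort 0, let $A_1,\dots,A_m\in\tau$ have sort 1, and let $P_1,\dots,P_m$ have sort 2. Consider the following formula, in which $Z,Z_1,\dots,Z_m$ have sort 1:
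$$(\forall Z\,Z_1\dots Z_m)\Big(c\notin Z\wedge\bigwedge_i(Z\in P_i\leftrightarrow c\in Z_i)\to(\forall z)\neg\big(z\in Z\wedge\bigwedge_i(z\in A_i\leftrightarrow c\in Z_i)\big)\Big).$$
The sets $A_i$ give each element an $m$-bit code. The formula says that each set avoiding $c$ is coloured by a code that none of its elements has. If $D\setminus\{c\}$ realizes every code exactly once, this requirement can be met for all sets except $D\setminus\{c\}$, which has $2^m$ elements.

## 4 From existential second-order logic to 4LQS<sup>R</sup>

**Theorem 2.** *From an ESO sentence over a signature $\tau$ one can compute a $\mathsf{4LQS^R}$-formula that defines the same finite structures, and another that defines the same infinite structures.*

We need three ingredients. Narrow formulae supply relations of arbitrary arity under universal quantifiers. Pair terms in linked formulae supply $\forall\exists$ statements about binary relations. A successor relation, or a coding of tuples by elements, combines the two. In all formulae constructed from now on, variables of sort 3 are used only as binary relations, and auxiliary variables are chosen fresh.

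**Lemma 3.** *From a $\Sigma^1_1(\exists^*\forall^*)$ sentence over $\tau$ one can compute a narrow formula that defines the same class.*

*Proof.* Let the sentence be $\exists\bar P\,\exists\bar x\,\forall\bar y\,\theta$, where we may assume that the relations $\bar P$ have positive arity. Make $\bar x$ auxiliary, and add an auxiliary relation $<$ with the universal axioms of a linear order. For each $j$ from 1 to the largest arity, add a variable $F_j$ of sort 2 and the narrow formula
$$(\forall Z^1)\Big(Z^1\in F_j\leftrightarrow(\forall z_0\dots z_j)\big(\bigwedge_iz_i\in Z^1\to\bigvee_{i<i'}z_i=z_{i'}\big)\Big).$$
This makes $F_j$ the family of sets with at most $j$ elements; bounded powersets of this kind are used in [4, 5].

The order type $o$ of a tuple $\bar u$ is described by a quantifier-free formula $o(\bar u)$. Let $|o|$ be the number of distinct entries. Then "$Z^1$ is the set of entries of $\bar u$" is expressed by
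$$\mathrm{set}(Z^1,\bar u):=\bigwedge_iu_i\in Z^1\wedge\bigvee_o\big(o(\bar u)\wedge Z^1\in F_{|o|}\big).$$
A tuple is determined by its order type and its set of entries. An arbitrary relation $P$ can therefore be represented by families $X^2_{P,o}$, and any such families represent a relation.

Let $P_1(\bar u_1),\dots,P_m(\bar u_m)$ list the atoms of $\theta$ with a quantified relation symbol. Obtain $\theta'$ by replacing the $i$-th of them with $\bigvee_o(o(\bar u_i)\wedge Z^1_i\in X^2_{P_i,o})$. Then $\forall\bar y\,\theta$ is expressed by
$$(\forall Z^1_1\dots Z^1_m)(\forall\bar y)\Big(\bigwedge_i\mathrm{set}(Z^1_i,\bar u_i)\to\theta'\Big).$$
The level 1 atoms do not contain $\bar y$. Move each such atom $A$ outside $(\forall\bar y)$ by the equivalence
$$(\forall\bar y)\eta\;\equiv\;\big(\neg A\vee(\forall\bar y)\eta[A/\mathrm{true}]\big)\wedge\big(A\vee(\forall\bar y)\eta[A/\mathrm{false}]\big).$$
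The resulting purely universal formulae of level 1 occur only positively, so the formula is narrow. ∎

**Lemma 4.** *Every first-order sentence $\forall\bar x\,\exists\bar y\,\chi$ over $\tau$, with $\chi$ quantifier-free, is definable in $\mathsf{4LQS^R}$.*

*Proof.* Let $\bar x=x_1\dots x_n$ with $n\ge1$, and let $U$ be auxiliary of sort 1. Take the conjunction of $(\forall z)(z\in U)$ with
$$(\forall Z^2_1\dots Z^2_n)\Big[\bigvee_i(\forall z)\big(\langle z,z\rangle\ne Z^2_i\big)\vee(\forall Z^1)\big(Z^1\neq U\vee(\exists\bar x\bar y)\chi'\big)\Big],$$
where
$$\chi':=\chi\wedge\bigwedge_i\langle x_i,x_i\rangle=Z^2_i\wedge\bigwedge_{v\text{ in }\bar x\bar y}v\in Z^1 .$$
The only negative purely universal subformula is $(\forall\bar x\bar y)\neg\chi'$. It lies in a positive formula of level 2 and meets Restriction 1. So both restrictions hold.

The bracket is true unless $Z^2_i=\langle u_i,u_i\rangle$ for some $u_1,\dots,u_n$. In that case it says exactly $\exists\bar y\,\chi(\bar u,\bar y)$. ∎

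A binary relation $S$ is *serial* if $\forall x\,\exists y\,S(x,y)$. The next lemma uses two standard encodings.

**Lemma 5.** *Let $\mathcal L\subseteq\mathsf{4LQS^R}$ contain the narrow formulae and be closed under conjunction and renaming. Suppose that seriality is defined by a formula of $\mathcal L$ that uses $S$ only as a binary relation. Then every ESO sentence can be effectively translated into $\mathcal L$ over finite structures, and satisfiability for $\mathcal L$ is $\Pi^0_1$-hard.*

*Proof.* Introduce a linear order with least element $c_0$ and greatest element $c_1$, a serial relation $S$, and the universal axiom
$$S(x,y)\to x=y=c_1\vee\big(x<y\wedge\neg(x<z<y)\big).$$
On a finite domain, $S(x,y)\wedge x\ne y$ is then the successor relation.

Eliminate the first-order quantifiers of the ESO sentence, innermost first. A subformula $\exists y\,\eta(\bar x,y)$ with $\eta$ quantifier-free is replaced by $P(\bar x,c_1)$, where $P$ is a new relation with the universal axioms
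$$P(\bar x,c_0)\leftrightarrow\eta(\bar x,c_0),\qquad S(y,y')\wedge y\ne y'\to\big(P(\bar x,y')\leftrightarrow P(\bar x,y)\vee\eta(\bar x,y')\big).$$
Apart from the seriality of $S$, the result is a $\Sigma^1_1(\exists^*\forall^*)$ sentence over $\tau\cup\{S\}$, and Lemma 3 applies.

For hardness, recall that it is $\Pi^0_1$-complete whether a domino system tiles $\mathbb N^2$ [1, 2]. Take serial relations $H,V$ and the axiom
$$H(x,y)\wedge V(x,x')\wedge V(y,y')\to H(x',y').$$
Add universal axioms giving each element one tile, with tiles matching along $H$ and $V$. A tiling yields a model. Conversely, in a model choose an element $u$ and functions $f_H,f_V$ contained in $H,V$. By induction on $j$, the map $(i,j)\mapsto f_V^j(f_H^i(u))$ sends horizontal neighbours to $H$-edges. It sends vertical neighbours to $V$-edges, so it induces a tiling. ∎

*Proof of Theorem 2.* The finite case follows from Lemmas 4 and 5.

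For the infinite case, write the sentence in Skolem normal form $\exists\bar P\,\forall\bar x\,\exists\bar y\,\theta$. Take new binary relations $L_i$, one for each position of $\bar x\bar y$, and let $L(u,\bar v)$ abbreviate $\bigwedge_iL_i(u,v_i)$. Consider the sentences
$$\forall\bar x\,\exists u\,\exists\bar y\;L(u,\bar x\bar y),\qquad\quad \exists\bar P\,\forall u\,\forall\bar x\,\forall\bar y\;\big(L(u,\bar x\bar y)\to\theta\big).$$
They are definable by Lemmas 4 and 3, and together they imply the given sentence.

Conversely, let the given sentence hold on an infinite domain. Choose witnesses $\bar y_{\bar x}$ and an injection $\bar x\mapsto u_{\bar x}$ from tuples to elements. Let $L_i$ relate each $u_{\bar x}$ to the $i$-th entry of $\bar x\bar y_{\bar x}$, and nothing else. Then both sentences hold. ∎

By Theorem 1, a formula $\psi$ is satisfiable iff the first-order sentence $\Theta_\psi$ is, which is a $\Pi^0_1$ condition. Together with Theorem 2, Lemmas 4 and 5, and Fagin's theorem, this gives the following.

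**Corollary 1.** *Over finite $\tau$-structures, $\mathsf{4LQS^R}$ defines exactly the isomorphism-closed classes in NP. Its satisfiability and CQA problems are $\Pi^0_1$-complete.* ∎

## 5 A dichotomy for Conjunctive Query Answering

A *pattern* is a witness formula $(\exists\bar w)\chi$ in which $\chi$ is a satisfiable conjunction of literals containing $u\ne v$ for any two distinct sort 0 variables of $\chi$. It is part of the pattern which of its variables of sorts 1 and 2 are universal. The pattern is *linked* if it has a universal variable of sort 1. A sort 0 variable of a pattern is

- *fixed*, if it is free or occurs in a positive literal $\langle u,v\rangle=X^2$ with $X^2$ not universal;
- *pinned*, if it is not fixed and occurs in a positive literal $\langle u,v\rangle=Z^2$ with $Z^2$ universal;
- *loose*, otherwise.

A *bridge* is a literal $R(u,v)$ or $\neg R(u,v)$ in which one variable is pinned and the other is loose.

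Every witness formula *expands* into patterns as follows. Put $\chi$ in disjunctive normal form by distributivity, and add to each disjunct the literals $w\in Z^1$ of (W). Split according to which sort 0 variables are equal. Replace each class of equal variables by one representative, free if possible, and discard the unsatisfiable cases. We obtain an equivalent disjunction of at most exponentially many patterns, each accompanied by equalities between free variables.

A formula is *bridge-free* if no pattern arising in this way from its normal form has a bridge. This holds whenever each linked formula either contains no quantified variable of sort 2 or has a single quantifier. In particular, narrow formulae are bridge-free.

### 5.1 Bridge-free formulae

**Theorem 3.**

1. *Over arbitrary $\tau$-structures, bridge-free formulae, narrow formulae and $\Sigma^1_1(\exists^*\forall^*)$ sentences define the same classes.*
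2. *Satisfiability and CQA for bridge-free formulae are in 2NEXPTIME.*
3. *CQA is in NP in data complexity for every bridge-free $\phi$, and is NP-complete for some narrow $\phi$.*

The point is that, without bridges, a bounded stock of values for the loose variables serves all values of the pinned ones. The stock is provided by the sunflower argument of Erdős and Rado [9], in the following form.

**Lemma 6.** *Let $p\ge1$ and $T\subseteq D^n$. There is $T_0\subseteq T$ with $|T_0|\le(2pn^2)^n$ and the following property. For every $\bar u\in T$ and $B\subseteq D$ with $|B|\le p$, some $\bar u'\in T_0$ satisfies $u'_i=u_i$ or $u'_i\notin B$ at each position $i$.*

*Proof.* We use induction on $n$. For $n=0$ the bound is read as 1, and we take $T_0=T$.

If $T$ has $p+1$ tuples with pairwise disjoint sets of entries, take these; one of them avoids $B$. Otherwise, the entries of a maximal collection of disjoint tuples form a set of at most $pn$ elements that meets every tuple. For each of these elements $d$ and each position $i$, apply the induction hypothesis to the tuples with $d$ at position $i$, ignoring that position. Let $T_0$ be the union of the at most $pn^2$ resulting sets. ∎

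**Lemma 7.** *Let $\psi$ be bridge-free and prepared as in Section 3. There is $\kappa\le2^{\mathrm{poly}(|\psi|)}$ such that every model of $\Theta_\psi$ has a subset $K$ of at most $\kappa$ elements for which all substructures containing $K$ satisfy $\Theta_\psi$.*

*Proof.* The given model describes a bounded model $M$. Put into $K$:

1. the values of the free variables of sort 0;
2. $\min(k+1,|V|)$ elements of each named set $V$, and an element of the symmetric difference of any two distinct named sets;
3. the parameters of terms for $\min(\ell+1,|\mathcal U|)$ members of each named family $\mathcal U$, and of a term for a member of the symmetric difference of any two distinct named families.

Next consider each pattern of $\psi$ that holds under some assignment, and each choice of named sets for its universal variables of sort 1. The values of its fixed variables are determined by $M$. Let $T$ be the set of tuples of values for the loose variables that satisfy all literals containing neither a pinned variable nor a universal variable of sort 2. Apply Lemma 6 with $p=2r$, and add the entries of $T_0$ to $K$. There are at most $r^r$ choices for each pattern, so the bound on $|K|$ follows.

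Let $D^*\supseteq K$. We first check that atoms between terms with parameters in $D^*$ keep their values in the substructure on $D^*$.

This is immediate for membership of elements and for tables. Two set terms that denote different sets differ at an element of $D^*$. Indeed, this is clear for two lists, and item 2 covers two named sets. For a named set and a list, either the named set is included in $K$, or it has $k+1$ elements in $K$ and one of them is not listed. So equality of set terms keeps its value, and hence so does membership in family terms. The same argument with item 3 handles equality of family terms. In particular, the axioms on the tables hold in the substructure.

Now assign to the universal variables elements of $D^*$ and terms with parameters in $D^*$. It remains to show that a pattern true in $M$ has witnesses in $D^*$. If one of its universal variables of sort 1 is assigned a list, this follows from (W). So assume that all of them are assigned named sets.

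Let $B$ be the set of components of those values of sort 2 variables that are pairs. Then $|B|\le2r$, and $B\subseteq D^*$ by items 2 and 3. The pinned variables have their values in $B$, and the fixed ones have theirs in $D^*$. The values $\bar u$ of the loose variables lie in $T$. Replace them by the tuple $\bar u'\in T_0$ of Lemma 6.

The literals that define $T$ remain true, as do those without loose variables. Since there is no bridge, every other literal is either an inequality between a loose and a pinned variable, or of the form $\langle u,v\rangle\ne Y^2$. If no variable of such a literal has changed its value, the literal remains true. Otherwise one of its loose variables now has a value outside $B$, which makes it true. ∎

*Proof of Theorem 3.* (1) If $\psi$ is bridge-free, then $\Theta_\psi$ is equivalent to an $\exists^*\forall^*$ sentence, by Lemma 7 and the theorem quoted from [12]. So $\psi$ defines a $\Sigma^1_1(\exists^*\forall^*)$ class. By Lemma 3 every such class is defined by a narrow formula, and narrow formulae are bridge-free.

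(2) By Lemmas 1, 2 and 7, $\psi$ is satisfiable iff it has a bounded model with at most $\kappa$ elements. Such a model has at most $a=r+(\kappa+1)^k$ admissible sets and at most $r+(a+1)^\ell$ admissible families. As $\kappa$, $k$ and $\ell$ are singly exponential, these numbers are doubly exponential, and so are their $r$-th powers. We guess the values of the free variables of sorts 0 and 1 and the colours of the admissible objects. We then check $\beta$ under every admissible assignment.

(3) Let $\tau$ consist of the free variables of $\phi$ of sorts 0, 1 and 3. By (1), the problem is the satisfiability of a fixed $\exists^*\forall^*$ sentence together with the ground literals of $\mathcal A\wedge Q\sigma$. A model can be restricted to the constants and the existential witnesses. Since the arities and the number of quantifiers are fixed, it can be guessed and checked in polynomial time.

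For hardness, let $\phi$ say that three sets cover the domain and that none of them contains both ends of an $R$-edge. If $\mathcal A$ lists the edges of a graph, then $\phi\wedge\mathcal A$ is satisfiable iff the graph is 3-colourable. ∎

### 5.2 The effect of one bridge

Let $\mathcal P$ be a set of linked patterns. The fragment $\mathsf{4LQS^R}[\mathcal P]$ consists of the $\mathsf{4LQS^R}$-formulae in which every linked formula containing a quantified variable of sort 2 has the form $(\forall\bar w)\neg\chi$, with $(\exists\bar w)\chi\in\mathcal P$ up to injective renaming. The universal variables of the pattern must correspond to the quantified variables of sorts 1 and 2. Each such fragment contains the narrow formulae and is closed under conjunction and renaming.

**Theorem 4.** *Let $\mathcal P$ be a set of linked patterns.*

1. *If no pattern in $\mathcal P$ has a bridge, then $\mathsf{4LQS^R}[\mathcal P]$ defines exactly the $\Sigma^1_1(\exists^*\forall^*)$ classes. CQA for its formulae is in 2NEXPTIME, and NP-complete in data complexity.*
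2. *Otherwise, $\mathsf{4LQS^R}[\mathcal P]$ captures NP over finite $\tau$-structures, and satisfiability and CQA for its formulae are $\Pi^0_1$-complete.*

Part 1 follows from Theorem 3. For part 2, by Theorem 1 and Lemma 5, it suffices to define seriality using one arbitrary pattern with a bridge. The idea is to supply constants for all variables of the pattern except the two ends of the bridge, and to use the bridge to find an $S$-successor.

*Proof of part 2.* Let $(\exists\bar w)\chi\in\mathcal P$ have $n$ variables of sort 0 and a bridge $\lambda(a,b)$, with $a$ pinned and $b$ loose. Write $\lambda(u,v)$ for the literal obtained by putting $u,v$ in place of $a,b$. Let $I$ be the set of variables $v\notin\{a,b\}$ for which $\lambda(a,v)$ is a conjunct of $\chi$.

*Step 1: the formula $G(A)$.* For each sort 0 variable $v\notin\{a,b\}$, let $c_v$ be $v$ if $v$ is free, and a new free variable otherwise. Let $c_a$ stand for a new variable $x$.

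Let $\pi(x)$ be the conjunction of the atoms $\langle c_u,c_v\rangle=Z^2$, over all conjuncts $\langle u,v\rangle=Z^2$ of $\chi$ with $Z^2$ universal. The variable $b$ occurs in none of these conjuncts. Each $Z^2$ is equated with at most one pair term, because $\chi$ is satisfiable and forces its sort 0 variables to be distinct. Let $J$ be the set of universal variables of sort 2 that do not occur in $\pi$.

With new free variables $A$, $Y^2$ and $X^1_j$, let $G(A)$ be the conjunction of
$$(\forall\bar Z^2)\Big[\bigvee_{Z^2\in J}Z^2\ne Y^2\ \vee\ (\forall x)\neg\big(x\in A\wedge\pi(x)\big)\ \vee\ (\forall\bar Z^1)\Big(\bigvee_jZ^1_j\ne X^1_j\vee(\exists\bar w)\chi\Big)\Big] \tag{2}$$
and
$$(\forall x\,y)\Big(x\in A\wedge\lambda(x,y)\wedge y\ne x\wedge\bigwedge_{v\in I}y\ne c_v\to S(x,y)\Big). \tag{3}$$
This formula belongs to $\mathsf{4LQS^R}[\mathcal P]$.

*Step 2: $G(A)$ implies that every $x\in A$ has an $S$-successor.* Give $\bar Z^2$ the values prescribed by $\pi(x)$ and $Y^2$, and give each $Z^1_j$ the value of $X^1_j$. By (2), $\chi$ has witnesses. Since $a$ is pinned, its value is $x$.

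The variables in $I\cup\{b\}$ take $|I|+1$ distinct values $y$, all different from $x$ and all satisfying $\lambda(x,y)$. One of them differs from every $c_v$ with $v\in I$. For this value, (3) gives $S(x,y)$.

*Step 3: satisfying $G(A)$.* If $A$ is empty, $G(A)$ is true. Suppose that $A$ is nonempty and that $S(x,f(x))$ holds for all $x\in A$. Suppose also that $A$, $f(A)$ and some $n$-element set $D_0$ are pairwise disjoint. We interpret the remaining variables so that $G(A)$ holds.

Give the $c_v$, for $v\notin\{a,b\}$, distinct values in $D_0$. For $x\in A$, let $\iota_x$ be the assignment $a\mapsto x$, $b\mapsto f(x)$, $v\mapsto c_v$. By disjointness,
$$\iota_x(u)=\iota_{x'}(v)\quad\text{implies that $u$ and $v$ are the same variable.} \tag{4}$$

Since $\chi$ is satisfiable, (4) shows that the instances of its membership literals under all the $\iota_x$ are jointly consistent. Reading $X^1_j$ for $Z^1_j$, interpret the variables of sorts 1 and 3 so that all these instances hold. Do so in such a way that $\lambda$ holds only where one of these instances requires it.

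If $\chi$ has a conjunct $\langle u,v\rangle=X^2$ with $X^2$ not universal, then $u,v$ are fixed, and we give $X^2$ the value $\langle c_u,c_v\rangle$. All other free variables of sort 2, including $Y^2$, receive the empty family.

If the first two disjuncts of (2) fail, then $\pi(x)$ holds for some $x\in A$ and the variables in $J$ are empty. Then $\iota_x$ satisfies $\chi$; its negative literals $\langle u,v\rangle\ne X^2$ hold because $\iota_x$ is injective and the empty family is not a pair. So (2) holds.

For (3), let $x\in A$ and let $\lambda(x,y)$ hold. Then $(x,y)=(\iota_{x'}(u),\iota_{x'}(v))$ for some $x'\in A$ and some conjunct $\lambda(u,v)$. By (4), $u$ is $a$, and so $x'=x$. Thus $y$ is $x$, or $c_v$ with $v\in I$, or $f(x)$. In each case (3) holds.

*Step 4: seriality.* Take three copies of $G$ that share only $S$, and new variables $d_1,\dots,d_{2n}$. Consider
$$\bigwedge_{j=1}^3G(A_j)\ \wedge\ (\forall x)\Big(S(x,x)\vee\bigvee_{i=1}^{2n}S(x,d_i)\vee\bigvee_{j=1}^3x\in A_j\Big).$$
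By Step 2, this formula implies that $S$ is serial.

Conversely, let $S$ be serial and choose $f$ with $S(x,f(x))$ for all $x$. If $|D|\le2n$, let the $d_i$ enumerate $D$ and let the $A_j$ be empty. Otherwise choose an $n$-element set $D_0$, and let the $d_i$ enumerate $D_0\cup f(D_0)$.

Each connected component of the graph of $f$ has at most one cycle. So $D$ has a 3-colouring in which $x$ and $f(x)$ have different colours unless they are equal. Let $A_j$ consist of the elements $x\notin D_0$ of colour $j$ with $f(x)\notin D_0\cup\{x\}$. The last conjunct then holds. Moreover $A_j$, $f(A_j)$ and $D_0$ are pairwise disjoint, so Step 3 applies to each $G(A_j)$. ∎

The two cases of Theorem 4 differ in expressive power already over finite structures. An $\exists^*\forall^*$ sentence remains true when an element other than its constants and existential witnesses is deleted. Hence even cardinality is definable in the second case and not in the first.

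## 6 Conclusions

The quantifiers of $\mathsf{4LQS^R}$ over sets and families give no expressive power beyond existential second-order logic. With the syntax of [7], the fragment attains that power over finite structures and over infinite structures, and CQA is undecidable. The narrow and the bridge-free formulae express exactly $\Sigma^1_1(\exists^*\forall^*)$. Among the fragments $\mathsf{4LQS^R}[\mathcal P]$, the absence of bridges is necessary and sufficient for decidability.

Theorem 2 uses different formulae for finite and for infinite structures, and we do not know whether a single formula always suffices. We have also proved only an upper bound for the combined complexity of the bridge-free fragment. On the practical side, Lemmas 2 and 7 suggest extending the KE-tableau procedure of [7] to bridge-free formulae with quantifiers of sorts 1 and 2, by instantiating those quantifiers with set terms and family terms.
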